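# Noise-Independent Van Trees Bounds for Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a set of quadratic observations can reduce the error of estimating an unknown vector. Hashemi, Ghasemi, Vikalo and Topcu (2019) bound this error from below by a closed-form Van Trees matrix. Their bound can vanish with the noise even when almost all of the prior variance remains. We strengthen it in three ways. First, for every prior with finite covariance and Fisher information, any $r$ observations can be deleted from the Van Trees matrix at the cost of a correction of normalized trace $O(r\log m)$, where $m$ is the dimension. Second, for Gaussian priors, the normalized error reduction is $O(d\log(2+d))$, where $d$ is the reduction predicted by linearizing at a random point of the prior. Both results hold uniformly over coefficients and noise levels, and both are optimal up to the logarithm. Third, we give an increasing sequence of matrix lower bounds that starts at the Van Trees matrix and loses no constant.

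## 1. Introduction

Sensor selection, target localization and phase retrieval all require choosing a few observations from which an unknown vector will be estimated. When the observations are quadratic in the unknown, the smallest achievable mean-square error (MSE) has no closed form, and candidate sets are compared through bounds on it. Hashemi et al. (2019) showed that the Van Trees bound is explicit for quadratic models, and they based their selection criteria on it.

That bound averages the Fisher information over the prior before inverting it. A scalar observation has Fisher information of rank at most one at each parameter value, but the average can have full rank. The bound then credits one number with information about every direction, and it tends to zero with the noise. For general nonlinear models this is unavoidable: a single smooth function can label the cells of a fine grid. The question is whether quadratic functions can do anything comparable.

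Several refinements of the Van Trees inequality are known. They use weight functions (Bobrovsky et al., 1987; Gill and Levit, 1995; Aharon and Tabrikian, 2024), posterior expectations (Bacharach et al., 2019), or an auxiliary function (Young, 2026). These must be evaluated model by model, and we know of no estimate derived from them that is uniform over quadratic models and noise levels. Another route bounds the mutual information between the parameter and the data (Aras et al., 2019; Doumbouya et al., 2026). Under a Gaussian prior, it limits the normalized error reduction to $\sum_i\log(1+\mathrm{SNR}_i)$. The mutual information itself diverges as the noise vanishes, so this route cannot give a noise-independent bound.

In this paper we show that $k$ quadratic observations, however precise, are worth at most $O(k\log m)$ dimensions relative to the prior Fisher information. Under a Gaussian prior they are worth at most $O(k\log k)$. Theorem 2 gives the first statement in a form that contains the bound of Hashemi et al. as a special case. Theorem 3 gives the second, with $k$ replaced by an effective dimension. Theorem 4 refines their bound in the semidefinite order. We then give examples in which their bound is off by an unbounded factor and each of their criteria selects observations that do not reduce the MSE. Proofs are in the supplementary material.

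## 2. Observation Selection and the Van Trees Bound

Let $\theta\in\mathbb R^m$ have mean zero and covariance $P$. After division by the noise levels $\sigma_i>0$, the observations in a set $S$ are
$$
y_i=g_i(\theta)+\nu_i,\qquad g_i(\theta)=\sigma_i^{-1}\big(\tfrac12\theta^\top X_i\theta+z_i^\top\theta\big),\qquad i\in S. \tag{1}
$$
Here $\nu$ is standard Gaussian and independent of $\theta$, and each $X_i$ is symmetric without loss of generality. The Jacobian of $g$ is $J(\theta)=Z+A(\theta)$, where $Z$ has rows $z_i^\top/\sigma_i$ and $A(\theta)$ has rows $(X_i\theta)^\top/\sigma_i$. For an arbitrary estimator $\hat\theta(y)$ with finite MSE, put
$$M_S=\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top].$$

A *quadratic map* is a polynomial map of degree at most two. We write $h$ for differential entropy, $\mathsf I$ for mutual information, and $\Pi_V$ for the orthogonal projection onto $V$. The letter $C$ denotes absolute constants.

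**Definition 1.** A random vector $\theta$ is *regular* if $\mathbb E|\theta|^2<\infty$ and it has a density $p$ with $\sqrt p\in H^1$. Its Fisher information is $\mathcal J(\theta)=\mathbb E[\nabla\log p\,\nabla\log p^\top]$. We write $\mathcal J(\theta\mid\omega)$ for the average Fisher information of its conditional laws given $\omega$.

We assume that the prior is regular and put $I_x=\mathcal J(\theta)$. The following facts are standard. The first two follow by computing the score; for the others see Gill and Levit (1995) and Dembo et al. (1991). All five also hold conditionally, by averaging and Jensen's inequality.

**Proposition 1.** Let $\theta\in\mathbb R^m$ be regular, and let $\xi$ be an independent standard Gaussian vector.

- (a) For a quadratic map $q$, $\ \mathcal J(\theta\mid q(\theta)+\xi)=\mathcal J(\theta)+\mathbb E[Dq^\top Dq]$.
- (b) If $\theta=(a,b)$, then $\mathcal J(a\mid b)$ is the corresponding diagonal block of $\mathcal J(\theta)$.
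- (c) $\operatorname{Cov}(\theta)\succeq\mathcal J(\theta)^{-1}$.
- (d) $\frac m2\log\frac{2\pi e\,m}{\operatorname{Tr}\mathcal J(\theta)}\le h(\theta)\le\frac m2\log\frac{2\pi e\,\mathbb E|\theta|^2}{m}$.
- (e) $\operatorname{Tr}\mathcal J(\theta+\xi)\le\frac14(\operatorname{Tr}\mathcal J(\theta)+m)$.

Parts (a) and (c) give the result that we will improve.

**Theorem 1** (Hashemi et al., 2019, Theorem 2). Every estimator satisfies $M_S\succeq B_S$, where
$$
B_S^{-1}=I_x+\mathbb E[J(\theta)^\top J(\theta)]=I_x+\sum_{i\in S}\sigma_i^{-2}(X_iPX_i+z_iz_i^\top).
$$

Their A-, D-, E- and T-criteria choose $S$ with $|S|\le k$ to maximize $-\operatorname{Tr}B_S$, $\log\det B_S^{-1}$, $\lambda_{\min}(B_S^{-1})$ and $\operatorname{Tr}B_S^{-1}$, respectively.

## 3. Sharper Bounds for Quadratic Models

Our first result removes observations from the Van Trees matrix while leaving them available to the estimator. For a subspace $W\subseteq\mathbb R^S$, define
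$$
B_{S,W}^{-1}=I_x+\mathbb E[J^\top\Pi_{W^\perp}J]
=I_x+\sum_{i,l\in S}\frac{(\Pi_{W^\perp})_{il}}{\sigma_i\sigma_l}\,(X_iPX_l+z_iz_l^\top).
$$
If $W$ is spanned by the coordinates in $S'\subseteq S$, then $B_{S,W}=B_{S\setminus S'}$.

**Theorem 2.** Consider model (1) with any regular prior and any estimator. Let $\dim W=r$, and let $\rho_1\le\dots\le\rho_m$ be the eigenvalues of $B_{S,W}^{-1}M_S$. Then
$$
\rho_1+\dots+\rho_j\ \ge\ j-120\,r\log(j+1)\qquad(1\le j\le m). \tag{2}
$$
In particular, there is a matrix $0\preceq E\preceq I$ such that
$$
M_S\succeq B_{S,W}^{1/2}(I-E)B_{S,W}^{1/2},\qquad \operatorname{Tr}E\le120\,r\log(m+1). \tag{3}
$$

The case $r=0$ is Theorem 1. At the other extreme, $W=\mathbb R^S$ gives
$$
\operatorname{Tr}(I_xM_S)\ge m-120\,|S|\log(m+1),
$$
in which neither the coefficients nor the noise levels appear. A loss of $r$ in (3) is necessary, as $r$ nearly noiseless linear observations of a Gaussian vector show.

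For a Gaussian prior we can remove the dimension and dispense with the choice of $W$. Let $\widehat M_S(\theta)=(P^{-1}+J(\theta)^\top J(\theta))^{-1}$ be the error matrix of the model linearized at $\theta$. Define the *effective dimension*
$$
d(S)=\operatorname{Tr}\big(I-P^{-1}\,\mathbb E\,\widehat M_S(\theta)\big).
$$
It can be estimated by sampling from the prior, and $d(S)\le\mathbb E\operatorname{rank}J(\theta)\le|S|$.

**Theorem 3.** If $\theta\sim\mathcal N(0,P)$, then every estimator satisfies
$$
\operatorname{Tr}(I-P^{-1}M_S)\ \le\ C\,d(S)\log\big(2+d(S)\big).
$$

Theorem 1 bounds the same quantity by $\operatorname{Tr}(I-P^{-1}B_S)$. By Jensen's inequality this is at least $d(S)$, and it can be close to $m$ when $d(S)\le1$. Theorem 3 thus moves the expectation in the Van Trees bound outside the inverse, at a logarithmic cost. For linear models and the optimal estimator, its left side equals $d(S)$.

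**Corollary 1.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $I_x^{-1}$. Any $k$ quadratic observations leave an MSE of at least $\sum_{i>t}\lambda_i$, where $t=\lceil120k\log(m+1)\rceil$. For a Gaussian prior one may take $t=\lceil Ck\log(k+2)\rceil$.

Under a Gaussian prior, therefore, $k$ quadratic observations never outperform the exact values of the leading $O(k\log k)$ principal components.

The constants above make these bounds useful mainly in high dimension. The next result has no such loss. Let $\pi_0$ be the prior. Given $\pi_{l-1}$, draw $\theta,\theta'$ independently from it, put $w_l=(\theta+\theta')/2$, and let $\pi_l$ be the conditional law of $(\theta-\theta')/\sqrt2$ given $w_l$. For $L\ge1$ define the random matrix
$$
F_L=\mathcal J(\pi_L)+J(w_1)^\top J(w_1)+\sum_{l=2}^L2^{1-l}A(w_l)^\top A(w_l)+2^{-L}\sum_{i\in S}\sigma_i^{-2}X_i\operatorname{Cov}(\pi_L)X_i .
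$$
For a Gaussian prior, $\pi_l=\mathcal N(0,P)$ and the $w_l$ are independent $\mathcal N(0,P/2)$ vectors, so $F_L$ is explicit.

**Theorem 4.** For every regular prior and every estimator,
$$
B_S\preceq\mathbb E[F_1^{-1}]\preceq\mathbb E[F_2^{-1}]\preceq\dots\preceq M_S .
$$
For a Gaussian prior, $\operatorname{Tr}B_S<\operatorname{Tr}\mathbb E[F_1^{-1}]$ unless $X_i=0$ for all $i\in S$.

## 4. Consequences for Observation Selection

The prior is standard Gaussian throughout this section.

### 4.1 Range measurements

Take $k\le m$ squared ranges $\frac12|\theta-\sqrt m\,e_i|^2$, each with noise level $\sigma$. Then $\operatorname{Tr}B_S\le m/(1+k/\sigma^2)$, which tends to zero with $\sigma$. Differences of the observations measure $k-1$ orthonormal linear functions of $\theta$ at signal-to-noise ratio $m/\sigma^2$. Together with Theorem 3, this gives
$$
m-Ck\log(k+2)\ \le\ \min_{\hat\theta}\operatorname{Tr}M_S\ \le\ m-(k-1)\frac{m}{m+\sigma^2}.
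$$
For $k\ge2$ and $\sigma^2\le m$, Theorem 3 determines the error reduction within a factor $O(\log k)$. The example also shows that the Van Trees bound need not become tight at high signal-to-noise ratio, contrary to a remark of Hashemi et al.

### 4.2 Choosing between linear and quadratic observations

Fix $k\ge2$ and let $m$ be large. With unit noise, offer $k$ observations of $\frac12|\theta|^2$ and one observation of each $\sqrt{m/2}\,\theta_i$, $i\le k$. Suppose $S$ has $j$ of the first kind and $l\le k-j$ of the second. Then $B_S^{-1}$ has $m-l$ eigenvalues equal to $1+j$ and $l$ equal to $1+j+m/2$.

Each of the four Van Trees criteria is therefore maximized only at $j=k$, where the predicted MSE is $m/(k+1)$. By the symmetry $\theta\mapsto-\theta$, the true minimum MSE of this set is $m$.

In contrast, $d(S)\le l+1$, while the linear observations have effective dimension $km/(m+2)>k-1$. Every maximizer of $d$ thus has $l\ge k-1$, and it reduces the MSE by at least $(k-1)m/(m+2)$.

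### 4.3 Theorem 3 has no semidefinite analogue

There is no $c>0$ for which $M_S\succeq c\,\mathbb E\widehat M_S(\theta)$ holds in all quadratic models. Let
$$y_i=k^3(\epsilon\theta_0+\theta_i^2)+\nu_i,\qquad 1\le i\le k,\qquad \epsilon=k^{-3/2}.$$
Since $\min_i\theta_i^2$ has $L^2$ norm $O(k^{-2})$, the estimator $\min_iy_i/(k^3\epsilon)$ of $\theta_0$ has MSE tending to zero. On the other hand, a Schur complement gives $\widehat M_S(\theta)_{00}\ge(1+\sum_i\epsilon^2/(4\theta_i^2))^{-1}$. Hence
$$1-\mathbb E\,\widehat M_S(\theta)_{00}\le k\,\mathbb E\min(1,\epsilon^2/\theta_1^2)=O(k\epsilon)\to0 .$$

## 5. Conclusion

We extended the Van Trees bound for quadratic models to bounds that remain informative at every noise level. They limit the value of a set of observations by its size or its effective dimension, up to a logarithm. We do not know whether the logarithm is necessary. Like Theorem 1, the bounds are one-sided, and we do not claim an approximation guarantee for minimizing the true MSE.

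# Supplementary Material

Throughout, $u=\theta+\xi$, where $\xi$ is standard Gaussian and independent of everything else. We bound the information that $y$ carries about $u$. Unlike the information about $\theta$, it stays bounded as the noise vanishes.

To return to the MSE, let $\hat\theta$ be a function of data $Y$, with $(\theta,Y)$ independent of $\xi$, and let $D=\mathbb E|\hat\theta-\theta|^2$. The Gaussian maximum-entropy bound and $\log t\le t-1$ give
$$
h(u\mid Y)\le h(u-\hat\theta)\le\frac m2\log\frac{2\pi e(D+m)}m\le\frac m2\log(4\pi e)-\frac{m-D}4. \tag{4}
$$

## Proof of Theorem 2

We use Bézout's inequality in this form: $r$ polynomial equations of degree at most $n$ in $r$ unknowns have at most $n^r$ solutions with nonsingular Jacobian.

The first lemma bounds the volume of an image by choosing a point in each fiber, as in Yomdin (1983). Parametrizing these points by $r$ Lagrange multipliers, in the spirit of Barvinok (1993), keeps the count at $n^{O(r)}$.

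**Lemma 1.** Let $G:\mathbb R^n\to\mathbb R^r$ be quadratic, with $DG$ of rank $r$ everywhere. For $T\subseteq[n]$ of size $r$, let $p_T=\det(\partial G/\partial x_T)$, and put $\Omega=\max_T\max_{|x|\le1}|p_T(x)|$. For $R\ge1$,
$$\operatorname{vol}G(\{|x|\le R\})\le\Omega\,(4nR)^{2r}.$$

*Proof.* Write $DG(x)^\top\lambda=H_\lambda x+b_\lambda$, with $H_\lambda$ and $b_\lambda$ linear in $\lambda\in\mathbb R^r$. The set
$$\mathcal D=\{(x,\lambda):\det(I-H_\lambda)=0\}$$
is a proper algebraic subset of $\mathbb R^{n+r}$. By the fiber dimension theorem for semialgebraic maps (Bochnak et al., 1998), for almost every $c\in\mathbb R^n$ the solutions in $\mathcal D$ of
$$(I-H_\lambda)x-b_\lambda=c \tag{5}$$
form a set of dimension at most $r-1$. Fix such a $c$ with $|c|\le1/2$.

Given $y\in G(\{|x|\le R\})$, choose a point $x$ of $G^{-1}(y)$ nearest to $c$. Then $|x|\le R+1\le2R$, and the Lagrange condition gives (5) for some $\lambda$. The values $y$ arising from $\mathcal D$ form a null set. Every other value equals $G(x(\lambda))$ for some $\lambda\in U$, where
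$$
x(\lambda)=(I-H_\lambda)^{-1}(c+b_\lambda),\qquad U=\{\lambda:\det(I-H_\lambda)\ne0,\ |x(\lambda)|\le2R\}.
$$
By the area formula and Cauchy–Binet, the volume is at most
$$\sum_T\int_U|p_T(x(\lambda))|\,|\det Dx_T(\lambda)|\,d\lambda .$$

There are at most $n^r$ sets $T$. Each $p_T$ has degree at most $r$, so Chebyshev's growth bound on lines through the origin gives $|p_T|\le\Omega(4R)^r$ on $\{|x|\le2R\}$. By Cramer's rule, $x_T(\lambda)=t$ is a system of $r$ equations of degree at most $n$. Bézout's inequality and the area formula therefore give $\int_U|\det Dx_T|\le n^r(4R)^r$. Multiplying the three bounds proves the lemma. ∎

The next lemma is a Remez-type estimate; compare Carbery and Wright (2001). It uses Fisher information in place of log-concavity.

**Lemma 2.** Let $x\in\mathbb R^n$ be regular, and let $p$ be a polynomial of degree at most $r$ with $p(x_0)\ne0$. Put $\Lambda=n+(\mathbb E|x-x_0|^2\operatorname{Tr}\mathcal J(x))^{1/2}$. Then
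$$\mathbb E\log|p(x)|\ge\log|p(x_0)|-r\log(2e\Lambda).$$

*Proof.* Let $f$ be the density of $x$, and write $x=x_0+e^tv$ with $|v|=1$. The density of $(t,v)$ is $q(t,v)=e^{nt}f(x_0+e^tv)$. By Cauchy–Schwarz,
$$
2\int\sup_tq(t,v)\,dv\le\iint|\partial_tq|\,dt\,dv=\int|nf+\langle x-x_0,\nabla f\rangle|\,dx\le\Lambda .
$$
For any measurable $\tau(v)$, it follows that $\Pr(|t-\tau(v)|\le\epsilon)\le\Lambda\epsilon$. Integrating this tail gives
$$\mathbb E\log\min(1,|t-\tau(v)|)\ge-\log(e\Lambda).$$

Factor $p(x_0+e^tv)=p(x_0)\prod_{i=1}^r(1-e^t/\zeta_i(v))$, with roots ordered by modulus and missing roots placed at infinity. Each factor satisfies
$$
|1-e^t/\zeta_i|\ge\big|1-e^t/|\zeta_i|\big|\ge\tfrac12\min\big(1,\big|t-\log|\zeta_i|\big|\big).
$$
Taking logarithms and expectations proves the lemma. ∎

**Lemma 3.** Let $\theta\in\mathbb R^m$ be regular, and let $y=q(\theta)+\nu$ for a quadratic map $q$ with $r\ge1$ components. With $N=m+\operatorname{Tr}\mathcal J(\theta)+\operatorname{Tr}\operatorname{Cov}(\theta)$,
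$$\mathsf I(u;y)\le14\,r\log N .$$

*Proof.* Proposition 1(c) gives $N\ge3m$. If $r>m$, then $\mathsf I(u;y)\le\mathsf I(u;\theta)\le\frac m2\log N$. So assume $r\le m$, and center $\theta$.

Put $x=(\theta,\nu)\in\mathbb R^n$ and $y=G(x)$. The noise coordinates make $DG$ of rank $r$ everywhere. Each of $n$, $\mathbb E|x|^2$ and $\operatorname{Tr}\mathcal J(x)$ is at most $N$. Let $\Omega$ be as in Lemma 1.

The positive integer $R=\lfloor|x|\rfloor+1$ has mean at most $\sqrt N+1\le N$, so its entropy is at most $1+\log N$. Conditioning on $R$ and applying Lemma 1,
$$h(y)\le1+\log N+\log\Omega+2r\log(4N^2). \tag{6}$$

Choose $T$ and $|x_0|\le1$ with $|p_T(x_0)|=\Omega$. Given $x_{T^c}$, the map $x_T\mapsto y$ has almost surely nonzero Jacobian $p_T(x)$, and each value has at most $2^r$ nonsingular preimages. The change-of-variables formula for entropy gives
$$
h(y\mid u)\ge h(y\mid u,x_{T^c})\ge h(x_T\mid u,x_{T^c})+\mathbb E\log|p_T(x)|-r\log2 .
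$$
By Proposition 1(a,b), $\operatorname{Tr}\mathcal J(x_T\mid u,x_{T^c})\le2N$. Part (d) then bounds the first term below by $-\frac r2\log N$. Lemma 2 applies to the second term with $\Lambda\le3N$. Hence
$$h(y\mid u)\ge\log\Omega-\tfrac r2\log N-r\log(12eN). \tag{7}$$

The coefficients of $q$ enter (6) and (7) only through $\Omega$, which cancels. The difference is at most $r(6.5\log N+7.3)\le14r\log N$, since $N\ge3$. ∎

**Lemma 4.** Suppose $\theta\in\mathbb R^m$ is conditionally regular given $\omega$, with $\mathcal J(\theta\mid\omega)\preceq I$. Let $y=q_\omega(\theta)+\nu$, where $q_\omega$ is quadratic with $r\ge1$ components and $\nu$ is independent of $(\theta,\omega)$. Every estimator based on $(y,\omega)$ has MSE
$$D\ge m-120\,r\log(m+1).$$

*Proof.* Let $\omega'=(\omega,\theta+\sqrt m\,\xi')$, with a fresh standard Gaussian $\xi'$. Then
$$\operatorname{Tr}\mathcal J(\theta\mid\omega')\le m+1,\qquad \mathbb E\operatorname{Tr}\operatorname{Cov}(\theta\mid\omega')\le m^2 .$$
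Apply Lemma 3 conditionally on $\omega'$. The mean of $N$ is at most $(m+1)^2$, so Jensen's inequality gives
$$\mathsf I(u;y\mid\omega')\le28r\log(m+1).$$
By Proposition 1(e,d),
$$h(u\mid\omega')\ge\frac m2\log\frac{8\pi e\,m}{2m+1}\ge\frac m2\log(4\pi e)-\frac14 .$$
Subtracting (4) with $Y=(y,\omega')$ yields $m-D\le1+112r\log(m+1)\le120r\log(m+1)$. ∎

We now prove the theorem. For $r=0$ it is Theorem 1, so let $r\ge1$. Split $y$ into its components $y_W$ and $y_{W^\perp}$, whose noises are independent. By Proposition 1(a), $\mathcal J(\theta\mid y_{W^\perp})=B_{S,W}^{-1}$.

Make a linear change of the parameter so that this matrix is $I$ and $M_S=\operatorname{diag}(\rho_1,\dots,\rho_m)$. Write $\theta=(a,b)$, where $a$ consists of the first $j$ coordinates, and put $\omega=(b,y_{W^\perp})$. Proposition 1(b) gives $\mathcal J(a\mid\omega)=I_j$. Given $\omega$, the vector $y_W$ consists of $r$ quadratic observations of $a$. Lemma 4 in dimension $j$ gives (2).

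For (3), let $E$ be the positive part of $I-B_{S,W}^{-1/2}M_SB_{S,W}^{-1/2}$, and take $j$ to be the number of $\rho_i$ below one. ∎

## Proof of Theorem 3

After a linear change of variables, $P=I$. We first remove the dimension from Lemma 3 by separating a small subspace from a remainder on which all the quadratic forms have flat spectra. Related decompositions appear in De et al. (2014). The rescaling used here is analogous to the leverage-score reweighting of Cohen et al. (2015).

**Lemma 5.** If $\theta$ is standard Gaussian and $y=q(\theta)+\nu$ for a quadratic map $q$ with $r$ components, then $\mathsf I(u;y)\le Cr\log(r+1)$.

*Proof.* Assume $r\ge1$. Let $H_1,\dots,H_r$ be the Hessians of the components of $q$, and put $\delta=1/(8r)$.

*Choice of the subspace.* Define $K(\Sigma)=I_r+[\operatorname{Tr}(H_i\Sigma H_l\Sigma)]_{i,l}$, and minimize
$$\log\det K(\Sigma)-2\delta\log\det\Sigma\qquad\text{over }0\prec\Sigma\preceq I .$$
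A minimizer exists because $K(\Sigma)\succeq I$. At the minimizer, set
$$
Y_i=\sum_l(K^{-1/2})_{il}\,\Sigma^{1/2}H_l\Sigma^{1/2},\qquad \Gamma=\sum_iY_i^2,\qquad V=\operatorname{range}(I-\Sigma).
$$
Then $[\operatorname{Tr}Y_iY_l]_{i,l}=I-K^{-1}$, so $\operatorname{Tr}\Gamma\le r$.

The derivative of the objective along $\Sigma^{1/2}(I+tH)\Sigma^{1/2}$ at $t=0$ is $2\operatorname{Tr}((\Gamma-\delta I)H)$. Every $H\preceq0$ is feasible for small $t>0$, and so is $H=\Pi_V$. Therefore
$$\Gamma\preceq\delta I,\qquad \dim V\le\operatorname{Tr}\Gamma/\delta\le8r^2 .$$
The chain rule, independence, and Lemma 3 on $V$ give
$$
\mathsf I(u;y)\le\mathsf I(u_{V^\perp};y)+\mathsf I(u_V;y\mid\theta_{V^\perp})\le\mathsf I(u_{V^\perp};y)+14r\log(24r^2).
$$
It remains to show that $\mathsf I(u_{V^\perp};y)\le3r$.

*Removing the linear part.* Write $\theta=\mu+\Sigma^{1/2}\eta$, with independent $\mu\sim\mathcal N(0,I-\Sigma)$ and $\eta\sim\mathcal N(0,I)$. The vector $u'=\eta+\xi$ is independent of $\mu$ and agrees with $u$ on $V^\perp$. Hence $\mathsf I(u_{V^\perp};y)\le\mathsf I(u';y\mid\mu)$.

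Fix $\mu$. Up to an additive constant, $K^{-1/2}y$ equals
$$\tilde y=L\eta+(\tfrac12\eta^\top Y_i\eta)_{i\le r}+K^{-1/2}\nu$$
for some matrix $L$. Let $\Pi$ project onto the row space of $L$, and put $\alpha=\Pi\eta$. Since $\Pi$ has rank at most $r$,
$$\mathsf I(u';\tilde y)\le\tfrac r2\log2+h(\tilde y\mid\alpha)-h(\tilde y\mid\alpha,u'). \tag{8}$$
The vector $L\eta$ is a function of $\alpha$, and $\operatorname{Cov}(\tilde y-L\eta)=\frac12(I-K^{-1})+K^{-1}\preceq I$. Thus $h(\tilde y\mid\alpha)\le\frac r2\log(2\pi e)$.

*A density bound.* For $\lambda\in\mathbb R^r$, put $Y_\lambda=\sum_i\lambda_iY_i$ and $Y'_\lambda=(I-\Pi)Y_\lambda(I-\Pi)$. Given $(\alpha,u')$, the vector $\eta$ is Gaussian with covariance $\frac12(I-\Pi)$. Whatever its mean, the conditional characteristic function $\chi$ of $\tilde y$ satisfies
$$|\chi(\lambda)|\le\det\big(I+(Y_\lambda')^2/4\big)^{-1/4}\exp(-\tfrac12\lambda^\top K^{-1}\lambda).$$
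From $\Gamma\preceq\delta I$ we get $\|Y'_\lambda\|^2\le\|Y_\lambda\|^2\le\delta|\lambda|^2$. Consequently
$$
\|Y'_\lambda\|_F^2+\lambda^\top K^{-1}\lambda\ \ge\ |\lambda|^2-2r\|Y_\lambda\|^2\ \ge\ \tfrac34|\lambda|^2 .
$$
For $\lambda\neq0$ let $\gamma=\log(1+\delta|\lambda|^2/4)/(\delta|\lambda|^2)$, so that $\gamma\le\frac14$. By concavity, $\log(1+s/4)\ge\gamma s$ on $[0,\delta|\lambda|^2]$. Hence $-\log|\chi(\lambda)|\ge\frac3{16}\gamma|\lambda|^2$, that is,
$$|\chi(\lambda)|\le\big(1+|\lambda|^2/(32r)\big)^{-3r/2}.$$
Write $\Gamma_{\!E}$ for Euler's gamma function. By Fourier inversion, the conditional density of $\tilde y$ is at most
$$(2\pi)^{-r}(32\pi r)^{r/2}\,\frac{\Gamma_{\!E}(r)}{\Gamma_{\!E}(3r/2)}\le(16/\pi)^{r/2},$$
where we used $(\log\Gamma_{\!E})'(s)\ge\log(s/2)$ for $s\ge1$. So $h(\tilde y\mid\alpha,u')\ge-\frac r2\log(16/\pi)$, and (8) is at most $\frac r2\log(64e)\le3r$. ∎

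Next we pass from the number of observations to $d=d(S)$. The following lemma is a quantitative version of the block structure of matrix spaces of bounded rank (Flanders, 1962).

**Lemma 6.** There are subspaces $W\subseteq\mathbb R^S$ and $V\subseteq\mathbb R^m$ such that
$$\dim W\le32d,\qquad\dim V\le36d,\qquad\mathbb E\|\Pi_{W^\perp}J(\theta)\Pi_{V^\perp}\|_F^2\le36d .$$

*Proof.* For a complex matrix $H$, let $\phi(H)=\operatorname{Tr}[H^*H(I+H^*H)^{-1}]$, so that $d=\mathbb E\phi(J(\theta))$. The function $T\mapsto\operatorname{Tr}[T(I+T)^{-1}]$ is increasing and subadditive on positive semidefinite matrices, because inversion reverses order. Therefore
$$\phi(aH+bH')\le\phi(H)+\phi(H')\qquad\text{if }|a|^2+|b|^2\le1 .$$
Applying this to $J(\theta)$ and $J(-\theta)$ gives $\phi(Z)\le2d$ and $\mathbb E\phi(A(\theta))\le2d$. For $\zeta=(\theta+\mathrm i\theta')/\sqrt2$, with $\theta'$ an independent copy, it gives $\mathbb E\phi(A(\zeta))\le4d$.

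Write $A=A(\zeta)=\sum_l\zeta_lA_l$, and put $D_1=I+AA^*$, $D_2=I+A^*A$ and $f=\log\det D_2$. The Wirtinger derivatives of $f$ are
$$
\bar\partial_lf=\operatorname{Tr}(D_2^{-1}A_l^\top A),\qquad
\partial_l\bar\partial_lf=\operatorname{Tr}(D_2^{-1}A_l^\top D_1^{-1}A_l),
$$
where we used $I-AD_2^{-1}A^*=D_1^{-1}$. Since $\sum_l\bar\zeta_l\bar\partial_lf=\phi(A)$, Gaussian integration by parts gives
$$\mathbb E\sum_l\|D_1^{-1/2}A_lD_2^{-1/2}\|_F^2=\mathbb E\phi(A)\le4d .$$
We can thus fix $\zeta$ for which both this sum and $\phi(A)$ are at most $8d$.

At most $16d$ singular values of $A$ exceed one. Let $W$ and $V_1$ be spanned by the real and imaginary parts of the corresponding left and right singular vectors, respectively. Both have dimension at most $32d$. Moreover $\|\Pi_{W^\perp}D_1^{1/2}\|^2\le2$ and $\|D_2^{1/2}\Pi_{V_1^\perp}\|^2\le2$, so
$$\sum_l\|\Pi_{W^\perp}A_l\Pi_{V_1^\perp}\|_F^2\le32d .$$
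Form $V$ by adding to $V_1$ the right singular vectors of $Z$ whose singular values exceed one. There are at most $2\phi(Z)\le4d$ of these, and $\|Z\Pi_{V^\perp}\|_F^2\le2\phi(Z)\le4d$. Since $J(\theta)=Z+\sum_l\theta_lA_l$, the lemma follows. ∎

To finish, take $V,W$ from Lemma 6 and put $a=\Pi_V\theta$. By the chain rule,
$$\mathsf I(u;y)\le\mathsf I(u;a)+\mathsf I(u;y_W\mid a)+\mathsf I(u;y_{W^\perp}\mid a,y_W).$$
The first term equals $\frac12\dim V\log2\le18d$. The second is at most $Cd\log(2+d)$, by Lemma 5 on $V^\perp$ with $r=\dim W$. For the third, the maximum-entropy bound and the Gaussian Poincaré inequality give
$$
\begin{aligned}
\mathsf I(u;y_{W^\perp}\mid a,y_W)&\le h(y_{W^\perp}\mid a)-h(\nu_{W^\perp})\\
&\le\tfrac12\,\mathbb E\operatorname{Tr}\operatorname{Cov}(\Pi_{W^\perp}g(\theta)\mid a)\\
&\le\tfrac12\,\mathbb E\|\Pi_{W^\perp}J\Pi_{V^\perp}\|_F^2\le18d .
\end{aligned}
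$$
Finally, $h(u)=\frac m2\log(4\pi e)$, so (4) gives $m-\operatorname{Tr}M_S\le4\,\mathsf I(u;y)\le Cd\log(2+d)$. ∎

## Proof of Corollary 1

Apply (3) with $W=\mathbb R^S$. Since $0\preceq E\preceq I$ and $\operatorname{Tr}E\le t$, we have $\operatorname{Tr}(I_x^{-1}E)\le\sum_{i\le t}\lambda_i$, which proves the first claim.

For a Gaussian prior it suffices to treat the posterior mean. Then $E=I-P^{-1/2}M_SP^{-1/2}$ lies between $0$ and $I$. Theorem 3 bounds its trace, and the same argument applies. ∎

## Proof of Theorem 4

We rotate two independent copies of the model, a device used by Lieb (1990) and by Geng and Nair (2014) to prove Gaussian optimality.

For a regular law $\pi$ and a quadratic map $q$, let $\mathsf M(\pi,q)=\mathbb E\operatorname{Cov}(\theta\mid q(\theta)+\nu)$ with $\theta\sim\pi$. Let $Q$ be the homogeneous quadratic part of $q$. Take independent copies $(\theta,y)$ and $(\theta',y')$, and put $w=(\theta+\theta')/2$ and $v=(\theta-\theta')/\sqrt2$. By independence,
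$$\mathbb E\operatorname{Cov}(v\mid y,y')=\mathsf M(\pi,q).$$
Expanding $q$ at $w$ gives
$$
\frac{y-y'}{\sqrt2}=Dq(w)v+\nu_-,\qquad
\frac{y+y'}{\sqrt2}-\sqrt2\,q(w)=\frac{Q(v)}{\sqrt2}+\nu_+ ,
$$
where $(\nu_-,\nu_+)$ is standard Gaussian and independent of $(v,w)$. Revealing $w$ can only decrease the expected conditional covariance. Hence
$$
\mathsf M(\pi,q)\succeq\mathbb E\,\mathsf M(\pi^w,q^w),\qquad q^w(v)=\big(Dq(w)v,\ Q(v)/\sqrt2\big), \tag{9}
$$
where $\pi^w$ is the law of $v$ given $w$.

Exchanging the copies shows that $\pi^w$ is symmetric. The map $(\theta,\theta')\mapsto(\sqrt2w,v)$ is orthogonal and preserves the block-diagonal covariance and Fisher information. By Proposition 1(b), $\pi^w$ is almost surely regular. For centered $\pi$ we obtain
$$
\mathbb E\mathcal J(\pi^w)=\mathcal J(\pi),\quad \mathbb E\operatorname{Cov}(\pi^w)=\operatorname{Cov}(\pi),\quad \mathbb Ew=0,\quad\mathbb Eww^\top=\tfrac12\operatorname{Cov}(\pi). \tag{10}
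$$

Now let $Q$ be the quadratic part of $g$, and apply (9) $L$ times starting from $(\pi_0,g)$. After zero components are dropped, the resulting map is
$$
v\mapsto\big(J(w_1)v,\ 2^{-1/2}A(w_2)v,\ \dots,\ 2^{-(L-1)/2}A(w_L)v,\ 2^{-L/2}Q(v)\big).
$$
Under the prior $\pi_L$, its Van Trees bound is $F_L^{-1}$. Thus $M_S\succeq\mathsf M(\pi_0,g)\succeq\mathbb E[F_L^{-1}]$.

By (10), the sequence $B_S^{-1},F_1,F_2,\dots$ is a martingale. Matrix inversion is operator convex, so the expectations of the inverses increase. For a Gaussian prior with some $X_i\ne0$, the matrix $F_1$ is not almost surely constant. Strict convexity of $F\mapsto\operatorname{Tr}F^{-1}$ then gives the strict inequality. ∎
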